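# The limits of rule-labeled confluence criteria for Constraint Handling Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** Haemmerlé gave two methods for proving confluence of non-terminating Constraint Handling Rules (CHR) programs: rule-decreasingness and a modularity theorem. Both label the rules and prescribe, for each pair of labels, which sequences of labels may close a critical peak. We call such a prescription a *table* if it is symmetric, accepts commuting squares and allows steps to be omitted, and we determine how far tables can go.

A table implies confluence, possibly assuming that the rules with certain labels terminate, exactly when it has no finite propositional counterexample. Without a termination assumption, this holds exactly when the table terminates as a string rewriting system. For linearly ordered labels, rule-decreasingness admits one small relaxation, after which no diagram can be added. For two programs with one label each, the modularity theorem admits none. Other sound tables exist, however. Each finite set of labels has finitely many maximal sound tables, but no algorithm finds them: soundness and modularity of finite tables are both $\Pi^0_1$-complete, even when no valley has more than two steps.

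## 1 Introduction

Constraint Handling Rules (Frühwirth 1998) is a language of guarded rules that rewrite multisets of atoms. Its programs are non-deterministic, and confluence ensures that the choices made during an execution can always be reconciled. For terminating programs, it suffices to join finitely many critical peaks (Abdennadher et al. 1999).

Without termination, it matters how the peaks are joined. Strong confluence allows one step on each side (Haemmerlé and Fages 2007). Haemmerlé (2012) went further in two directions. His *rule-decreasingness* criterion combines a terminating subprogram with the decreasing diagrams of van Oostrom (1994; 2008), labeled by rule names. His *modularity theorem* says that the union of confluent programs $\mathcal P$ and $\mathcal Q$ is confluent if their mutual critical peaks close by $\twoheadrightarrow_{\mathcal Q}\cdot\leftarrow^{=}_{\mathcal P}$. Both results inspect only the labels along a closing valley. It is natural to try to improve them by accepting more valleys. Two examples show what can go wrong.

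**Example 1 (Duplicate removal).** Over Herbrand terms, consider
$$\mathit{dup}\ @\ p(x)\,\backslash\, p(x)\Longleftrightarrow\top,\qquad \mathit{succ}\ @\ p(x)\Longleftrightarrow p(s(x)).$$
Haemmerlé observes that this confluent program is not rule-decreasing, and asks for techniques that handle it. We will see that no sound table does.

**Example 2 (Two confluent programs).** Read each arrow $n\to n'$ below as a rule $n\Longleftrightarrow n'$ on nullary atoms:
$$\begin{aligned}
\mathcal P:&\quad x_0\to x_1\to x_2\to x_0,\quad x_0\to \mathsf L,\qquad y_0\to y_1\to y_2\to y_0,\quad y_0\to \mathsf R,\\
\mathcal Q:&\quad x_1\to y_0,\quad x_2\to y_1,\qquad y_1\to x_0,\quad y_2\to x_1.
\end{aligned}$$
In $\mathcal P$, every $x_j$ reduces to $\mathsf L$ and every $y_j$ to $\mathsf R$, so $\mathcal P$ is confluent. So is $\mathcal Q$, which has at most one rule per atom. The mutual peak at $x_1$ closes by the square $x_2\to_{\mathcal Q}y_1\leftarrow_{\mathcal P}y_0$. The one at $x_2$ closes by the single step $x_0\leftarrow_{\mathcal Q}y_1$. The peaks at $y_1$ and $y_2$ are symmetric.

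All four diagrams are decreasing for $\mathcal P\succ\mathcal Q$. Yet in the union, $x_0$ reduces to both $\mathsf L$ and $\mathsf R$. Thus the modularity theorem cannot borrow the valleys of rule-decreasingness.

Most later work on decreasing diagrams keeps the diagrams and varies the labeling. Zankl et al. (2015) construct labelings for term rewriting, and Shintani and Hirokawa (2024) make rule labeling compositional. If individual steps may be labeled freely, two labels suffice for every countable confluent system (Endrullis et al. 2020), and three for every confluent system (Endrullis et al. 2027). Here we ask which *sets of diagrams* imply confluence for all programs.

The closest work treats diagrams as tiles (Bezem et al. 1998; Klop et al. 2000) or, in semigroup theory, as rules for subword reversing (Dehornoy 2011). It is well known that termination of tiling implies confluence. We prove a converse for tables, and extend the resulting characterization to programs with a terminating part or with confluent modules. To our knowledge, these characterizations and the undecidability result below are new.

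Section 4 characterizes the sound tables and shows that slightly relaxed rule-decreasingness is maximal among them. Section 5 characterizes the modular tables and shows that the two-program theorem is optimal. Section 6 proves that maximal tables exist over every finite label set but cannot be computed. All these results concern tables. They do not cover criteria that inspect the states in a valley, or that require two different valleys for one peak, as the asymmetric criterion of Huet (1980) does.

## 2 Preliminaries on abstract confluence

We write $\to^=$ and $\twoheadrightarrow$ for the reflexive and the reflexive-transitive closure of $\to$. For a family $(\to_a)_{a\in\Sigma}$ and $I\subseteq\Sigma$, we write $\to_I$ for the union of the $\to_a$ with $a\in I$.

Let $\bar\Sigma=\{\bar a\mid a\in\Sigma\}$ be a copy of $\Sigma$. For $v=a_1\cdots a_n$, put $\bar v=\bar a_n\cdots\bar a_1$. A *conversion* is a sequence of forward and backward steps. Its *word* records $a$ for a step $\to_a$ and $\bar a$ for a step $\leftarrow_a$. A *local peak* has a word $\bar ab$, and a *valley* has a word $u\bar v$ with $u,v\in\Sigma^*$. A conversion that contains no local peak is a valley. A valley *closes* a peak if it has the same endpoints.

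For a set $X$ of letters, $X^?$ denotes the words over $X$ of length at most one. Given a wellfounded preorder on labels, a local peak $\bar ab$ is *decreasing* if it is closed by a valley $u\bar v$ with
$$u\in\{c\mid c\prec a\}^*\,\{c\mid c\preceq b\}^?\,\{c\mid c\prec a\text{ or }c\prec b\}^*,$$
and with $v$ satisfying the same condition after $a$ and $b$ are exchanged.

**Theorem 3 (Decreasing diagrams).**

1. If all local peaks of a family are decreasing, its union is confluent (van Oostrom 1994).
2. Every confluent relation on a countable set is the union of a family $(\to_1,\to_2)$ whose local peaks are all decreasing for $1\prec2$ (Endrullis et al. 2020).

Two relations *commute* if $\twoheadleftarrow_1\cdot\twoheadrightarrow_2\ \subseteq\ \twoheadrightarrow_2\cdot\twoheadleftarrow_1$.

**Lemma 4 (Hindley, Rosen; see Terese 2003).**

1. If $\leftarrow_1\cdot\to_2\ \subseteq\ \twoheadrightarrow_2\cdot\leftarrow_1^=$, then $\to_1$ and $\to_2$ commute.
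2. A union of confluent, pairwise commuting relations is confluent.

A preorder $\le$ is a *well-quasi-order* (wqo) if every infinite sequence has terms $e_i\le e_j$ with $i<j$.

**Theorem 5 (Higman 1952; Kruskal 1960).**

1. Finite sequences over a wqo form a wqo under embedding.
2. Consider finite ordered binary trees with leaves labeled from a finite set and inner nodes labeled by ordinals. They form a wqo under the least relation $\trianglelefteq$ such that:
   - $x\trianglelefteq x$ for each leaf $x$;
   - $s\trianglelefteq\alpha(t_1,t_2)$ if $s\trianglelefteq t_1$ or $s\trianglelefteq t_2$;
   - $\alpha'(s_1,s_2)\trianglelefteq\alpha(t_1,t_2)$ if $\alpha'\le\alpha$, $s_1\trianglelefteq t_1$ and $s_2\trianglelefteq t_2$.

## 3 Preliminaries on Constraint Handling Rules

### 3.1 Syntax and operational semantics

We use the setting of Haemmerlé (2012), over a countable language. A *program* is a finite set of rules
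$$r\ @\ \mathbb K\,\backslash\,\mathbb H\Longleftrightarrow\mathbb G\mid\mathbb B;\mathbb C,$$
where $\mathbb K,\mathbb H,\mathbb B$ are multisets of atoms and $\mathbb G,\mathbb C$ are built-in constraints. A *state* consists of a multiset of atoms, a built-in store and a set of global variables. States are taken up to the equivalence of Raiser et al. (2009). A copy of $r$ with fresh local variables induces the transitions
$$\langle\mathbb K,\mathbb H,\mathbb E;\ \mathbb G,\mathbb D;\ X\rangle\to_r\langle\mathbb K,\mathbb B,\mathbb E;\ \mathbb G,\mathbb C,\mathbb D;\ X\rangle .$$
We regard the failed state as irreducible. This only discards self-loops.

A program is *elementary* if each rule has the form $n\Longleftrightarrow n'$ for nullary atoms $n,n'$. We identify it with its finite directed graph. The atoms of a state then evolve independently. Hence the program is confluent if and only if its graph is, and it terminates if and only if its graph is acyclic.

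### 3.2 Critical peaks

A *critical peak* of two rules arises by unifying nonempty parts of their heads, consistently with both guards, so that at least one shared atom is removed. The critical peaks of an elementary program are the local peaks of its graph.

Write $R\oplus C$ for the state obtained by adding a context $C$ to $R$, possibly making some variables local. We need only the following standard facts (Abdennadher et al. 1999; Haemmerlé 2012, Sects. 3.2 and 4.3).

**Proposition 6.**

1. If $R\to_r R'$, then $R\oplus C\to_r^= R'\oplus C$.
2. Let $S_1\leftarrow_{r_1}S\to_{r_2}S_2$. Then either $S_1\to^=_{r_2}\cdot\leftarrow^=_{r_1}S_2$, or there are a critical peak $R_1\leftarrow_{r_1}R\to_{r_2}R_2$ and a context $C$ with $S_1=R_1\oplus C$ and $S_2=R_2\oplus C$.

A program is *rule-decreasing* if it splits into a terminating *inductive* part and a *coinductive* part with two properties. First, critical peaks of the inductive part are joinable within that part. Second, all other critical peaks are decreasing for a preorder on rules that puts every inductive rule strictly below every coinductive one.

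## 4 Diagram tables for Constraint Handling Rules

From now on, $\Sigma$ is a finite set of labels and $I\subseteq\Sigma$ is a set of *inductive* labels. A *labeled program* assigns a label to each rule, and so defines a family $(\to_a)_{a\in\Sigma}$ on states. Several rules may share a label.

### 4.1 Tables

**Definition 7 (Table).** A *shape* is a string rewriting rule $\bar ab\Rightarrow u\bar v$ with $a,b\in\Sigma$ and $u,v\in\Sigma^*$. Its *mirror* is $\bar ba\Rightarrow v\bar u$. Its *subshapes* are obtained by deleting letters from its right-hand side. The shapes $\bar ab\Rightarrow b\bar a$ are the *squares*.

A *table* is a set of shapes that contains all squares and is closed under mirrors and subshapes. The table *generated* by a set of shapes is the least table including that set.

Squares are how non-overlapping peaks close, and subshapes make every step optional. Both of Haemmerlé's results accept squares and optional steps.

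**Definition 8 (Soundness).** A local peak with word $\bar ab$ is *$T$-closed* if it is closed by a valley with word $z$, for some shape $\bar ab\Rightarrow z$ of $T$. A family of relations *meets* $T$ if all its local peaks are $T$-closed. A labeled program *meets* $T$ if all its critical peaks are $T$-closed.

The table $T$ is *$I$-sound* if every labeled program that meets $T$, and whose rules with labels in $I$ form a terminating program, is confluent. We say *sound* for $\emptyset$-sound.

Proposition 6, together with the presence of squares and subshapes, immediately gives the following.

**Lemma 9.** *If the critical peaks with word $\bar ab$ of a labeled program are $T$-closed, then so are all its local peaks with that word.*

### 4.2 Ranked cycles

A word of length $n$ has $n+1$ *gaps*, numbered $0,\dots,n$. Gaps $0$ and $n$ are its *ends*, and the others are *inner*. In the word of a conversion, the gaps are the places occupied by the states.

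Consider a step $x\,\bar ab\,y\Rightarrow x\,z\,y$ of a table. Its *apex* is the gap between $\bar a$ and $b$. Every other gap $j$ has a *successor* in the new word, namely $j$ if $j\le|x|$, and $j-2+|z|$ otherwise. The successor map is weakly increasing and sends each end to the corresponding end.

**Definition 10 (Ranked cycle).** A *ranked word* is a word with an ordinal *rank* at each gap, the ends having rank $0$. A step $x\,\bar ab\,y\Rightarrow x\,z\,y$ between ranked words is *$I$-ranked* if:

- **(R1)** the rank of each gap other than the apex is at least the rank of its successor;
- **(R2)** if $a\in I$, the apex has greater rank than the gap just left of $\bar a$; if $b\in I$, it has greater rank than the gap just right of $b$.

An *$I$-ranked cycle* is a nonempty sequence of such steps from a ranked word to itself.

Lowering ranks in the target of a ranked step leaves it ranked. A cycle involves only finitely many ranks, so these can be taken to be natural numbers. If $I=\emptyset$, every step is ranked when all ranks are $0$.

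### 4.3 Soundness

**Theorem 11.** *For any table $T$ and any $I\subseteq\Sigma$, the following are equivalent.*

1. *$T$ is $I$-sound.*
2. *Every elementary program that meets $T$, and whose $I$-labeled part terminates, is confluent.*
3. *$T$ has no $I$-ranked cycle.*
4. *Every family of relations that meets $T$, and for which $\to_I$ terminates, has a confluent union.*

*For $I=\emptyset$, they hold if and only if the string rewriting system $T$ terminates.*

The proof turns an infinite tiling into a periodic one, and then folds the period into a finite program. The delicate point is to preserve termination of the inductive part. Deleting a letter merges two states, and this could create an inductive loop. We therefore control the ranks of everything that is merged.

For ranked words, write $W'\sqsubseteq W$ if $W'$ arises by deleting letters of $W$, and the rank of each gap of $W'$ is at most the rank of every gap of $W$ merged into it. This is a gap embedding of the kind studied by Kříž (1989). Our case has a short proof.

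**Lemma 12.** *The relation $\sqsubseteq$ is a wqo on nonempty ranked words.*

*Proof.* Associate a binary tree with each word. A single letter is a leaf. A longer word is cut at an inner gap of least rank. That rank labels the root, and the two factors give the subtrees.

Suppose the tree of $W'$ embeds in the tree of $W$. By induction on this embedding, we match the letters of $W'$, in order, with equal letters of $W$, so that the following holds: if consecutive letters of $W'$ are separated by rank $\alpha'$, then all gaps between their matches have rank at least $\alpha'$.

The first two clauses of $\trianglelefteq$ are immediate. In the third, combine the matchings of the two subtrees. Only the root gap of $W'$ remains to be checked. Its rank is at most the root rank of $W$, which is the least rank of any inner gap of $W$.

The ends of $W'$ have rank $0$, so they impose no condition. Thus $W'\sqsubseteq W$, and Theorem 5(2) applies. ∎

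**Lemma 13.** *If $T$ has an infinite sequence of $I$-ranked steps, it has an $I$-ranked cycle.*

*Proof.* All steps in this proof are ranked. We first show that
$$W\Rightarrow V\sqsupseteq V'\quad\text{implies}\quad W\sqsupseteq W'\Rightarrow V'\ \text{ for some }W'.\tag{$*$}$$
Let the step be $x\bar aby\Rightarrow xzy$, and let $x',z',y'$ be what remains of $x,z,y$ in $V'$. The subshape $\bar ab\Rightarrow z'$ belongs to $T$. Let $W'$ have the word $x'\bar aby'$. Give its apex the rank it has in $W$, and give every other gap the rank of its successor in $V'$. Then (R1) holds.

Suppose a gap $g$ of $W$, other than the apex, is merged into the gap $g'$ of $W'$. Then the successor of $g$ is merged into the successor of $g'$, so
$$\operatorname{rank}(g')=\operatorname{rank}(\operatorname{succ}g')\le\operatorname{rank}(\operatorname{succ}g)\le\operatorname{rank}(g).$$
This gives both $W'\sqsubseteq W$ and (R2), and proves $(*)$.

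By Lemma 12, some ranked word $W$ satisfies $W\Rightarrow^+\cdot\sqsupseteq W$. Choose one of least length. Repeated use of $(*)$ gives $W\sqsupseteq W'\Rightarrow^+W$. Hence $W'\Rightarrow^+\cdot\sqsupseteq W'$. By minimality, $W'$ has the same letters as $W$, and its ranks are pointwise no larger. Lowering the ranks in the target of the last step gives $W'\Rightarrow^+W'$. ∎

**Lemma 14 (Folding).** *If $T$ has an $I$-ranked cycle, there is a non-confluent elementary program that meets $T$ and whose $I$-labeled part terminates.*

*Moreover, suppose the cycle uses only letters of $\bar A\cup B$, for disjoint $A,B\subseteq\Sigma$. Then the program can be chosen so that each atom heads either no rule, or exactly two rules, one labeled in $A$ and one in $B$.*

*Proof.* Let the cycle be $W_0\Rightarrow\cdots\Rightarrow W_m=W_0$. Repeat it forever to obtain $(W_t)_{t\ge0}$, and follow gaps through their successors. Every $W_t$ has length at least two.

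*Shortening the cycle.* Suppose an inner gap of $W_0$ returns to itself after $m$ steps. It is never an apex, so it cuts each $W_t$ into two nonempty factors, and each step takes place within one of them. Keep a factor in which some step takes place, and give its new end rank $0$. Steps in the other factor can only lower its ranks, and we absorb each such lowering into the cyclically preceding step. The result is a ranked cycle of shorter words that uses no new letters. We may therefore assume that no inner gap returns to itself.

*Naming the gaps.* A gap that never becomes an apex eventually becomes an end. Indeed, over one period the successors define a weakly increasing partial map on the gaps of $W_0$. An infinite orbit of this map is monotone, hence eventually constant, and only the ends are fixed.

Name a gap $n_s$ if it becomes the apex of a step whose number is $s$ modulo $m$. Name it $\mathsf L$ or $\mathsf R$ if it becomes the left or the right end. Names are periodic in $t$, and a gap has the same name as its successor.

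*The program.* The atoms are the names. If step $s$ rewrites $\bar ab$, introduce two rules:

- a rule labeled $a$, from $n_s$ to the name of the gap just left of $\bar a$;
- a rule labeled $b$, from $n_s$ to the name of the gap just right of $b$.

This already gives the last claim of the lemma.

Every letter of every $W_t$ is eventually rewritten. Otherwise neither of its adjacent gaps would become an apex, so both would become ends, and the word would have length one. Until a letter is rewritten, its adjacent gaps keep their names. When it is rewritten, one of the two rules above connects those names, with the label and direction of that letter. Consequently, the names of the gaps of $W_t$ form a conversion whose word is that of $W_t$.

*Verification.* The word $W_0$ gives a conversion between the distinct irreducible atoms $\mathsf L$ and $\mathsf R$. So the program is not confluent.

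If step $s$ uses $\bar ab\Rightarrow z$, the factor $z$ of $W_{s+1}$ gives a valley that closes the peak between the two rules of $n_s$. The mirror handles the opposite order. A peak of a rule with itself closes by the empty subshape of a square. So the program meets $T$.

Finally, let the weight of $n_s$ be the rank of the apex of step $s$, and let $\mathsf L$ and $\mathsf R$ have weight $0$. By (R1), the weight of the name of a gap is at most the rank of that gap. By (R2), every $I$-labeled rule therefore strictly lowers the weight. ∎

*Proof of Theorem 11.* The implication (1)⇒(2) is trivial, (2)⇒(3) is Lemma 14, and (4)⇒(1) follows from Lemma 9.

For (3)⇒(4), suppose a family meets $T$, has $\to_I$ terminating, and is not confluent. Choose an ordinal-valued function $\eta$ with $\eta(e)>\eta(e')$ whenever $e\to_Ie'$. Take a conversion between two non-joinable elements, and rank each inner gap by the value of $\eta$ at that place.

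The conversion is not a valley, so it contains a local peak. Replace this peak by a valley supplied by $T$. The change of word is an $I$-ranked step, and the endpoints stay the same. We can therefore continue forever, and Lemma 13 gives an $I$-ranked cycle.

For $I=\emptyset$, Lemma 13 shows that (3) is equivalent to termination of $T$. ∎

The theorem both excludes and supplies criteria.

**Example 15.** The program of Example 1 has the critical peak
$$p(x)\ \leftarrow_{\mathit{dup}}\ p(x),p(x)\ \to_{\mathit{succ}}\ p(x),p(s(x)).$$
Reducts of the left state have one atom. So the right leg of any closing valley must use $\mathit{dup}$, and it must use $\mathit{succ}$ before that.

Let $d$ and $s$ be the labels of the two rules, possibly equal. Any table met by the program contains $\bar ds\Rightarrow\bar d\bar s$ and its mirror $\bar sd\Rightarrow sd$. Hence it has the cycle
$$\bar d\,s\,d\Rightarrow\bar d\,\bar s\,d\Rightarrow\bar d\,s\,d.$$
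If the $I$-labeled part terminates, then $s\notin I$, and giving all inner gaps rank $1$ makes this cycle $I$-ranked. So no $I$-sound table proves this program confluent, whatever the labeling.

**Example 16.** Let $T$ be generated by $\bar aa\Rightarrow bb$ and $\bar bb\Rightarrow a$. Give $a,\bar a$ weight $3$ and $b,\bar b$ weight $2$. A square preserves the total weight and reduces the number of pairs in which a barred letter precedes an unbarred one. Every other shape lowers the weight. Thus $T$ terminates and is sound.

No preorder on $\{a,b\}$ makes both generators decreasing, since the first requires $b\prec a$ and the second $a\preceq b$.

### 4.4 On the maximality of rule-decreasingness

Let either $\Sigma=\{0,\dots,k\}$ and $I=\{0\}$, or $\Sigma=\{1,\dots,k\}$ and $I=\emptyset$. Put $J_a=\{c\mid c<a\}\cup I$, and
$$U(a,b)=\begin{cases}\{c\mid c<a\}^*&\text{if }a>b,\\ J_a^*\ \{b\}^?\ \{c\mid c<b\}^*&\text{if }a\le b.\end{cases}$$
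Let $D$ be the table of all shapes $\bar ab\Rightarrow u\bar v$ with $u\in U(a,b)$ and $v\in U(b,a)$.

Every rule-decreasing program meets $D$ for some $k$. To see this, label its inductive rules $0$, and number the equivalence classes of coinductive rules compatibly with the preorder.

The table $D$ is slightly more liberal than rule-decreasingness. In a peak between an inductive and a coinductive rule, the leg after the inductive step may begin with *arbitrary* inductive steps, not just with rules smaller than the one used in the peak. Haemmerlé's proof tolerates this relaxation. No further one is possible.

**Theorem 17.** *The table $D$ is $I$-sound. No table over $\Sigma$ that strictly includes $D$ is $I$-sound, and each such table has an elementary counterexample with at most eight rules.*

*Proof.* For soundness we use Haemmerlé's argument. Take a family that meets $D$, with $\to_I$ terminating. Relabel each $0$-step by its source. Order these sources by $\to_0^+$, and put them below $1,\dots,k$. In a peak at $e$, the $0$-steps that immediately follow a $0$-step of the peak have labels below $e$. All local peaks are thus decreasing, and Theorems 3(1) and 11 apply.

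Now let $T\supsetneq D$. After taking a mirror if necessary, $T$ contains a shape $\bar ab\Rightarrow u\bar v$ with $u\notin U(a,b)$. By the definition of $U$ and closure under subshapes, $T$ contains one of the following:

1. $\bar ab\Rightarrow c$, with $c>\max(a,b)$;
2. $\bar ab\Rightarrow a$, with $a>b$;
3. $\bar ab\Rightarrow db$, with $a\le d\le b$ and $d\notin I$.

In case 1 put $d=c$. In case 2 put $c=a$ and $d=b$. In both cases take the program
$$n_0\to_an_1\to_dn_2\to_an_3\to_dn_0,\qquad n_0\to_b\mathsf L,\quad n_1\to_c\mathsf L,\quad n_2\to_b\mathsf R,\quad n_3\to_c\mathsf R.$$
The peaks at $n_0$ and $n_2$ close by $\bar ab\Rightarrow c$. Those at $n_1$ and $n_3$ close by $\bar dc\Rightarrow adb$, which belongs to $D$ in both cases. The only directed cycle contains a non-inductive label, namely $d$ in case 1 and $a$ in case 2.

In case 3, take this labeling of the classical locally confluent but non-confluent graph:
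$$\mathsf L\leftarrow_bn_0\to_an_1,\qquad n_0\leftarrow_dn_1\to_b\mathsf R.$$
Its peaks close by $\bar ab\Rightarrow db$ and $\bar db\Rightarrow ab$. The second shape equals the first if $d=a$, and belongs to $D$ if $d>a$. The only directed cycle contains the non-inductive label $d$.

Each program therefore meets $T$ and has a terminating inductive part. In each, $n_0$ reduces to both $\mathsf L$ and $\mathsf R$. ∎

Example 16 shows that a maximal table need not include every sound table. The difference also appears on programs.

**Example 18.** Let $k$ range over $\mathbb Z/3$ and $x$ over $\mathbb Z$, with a built-in function satisfying $f(1,x)=x+1$ and $f(2,x)=2x$. For $j\in\mathbb Z/3$, take the rule
$$r_j\ @\ p(k,x)\Longleftrightarrow k\ne j\mid p(k,f(k-j,x)).$$
In the overlap of $r_j$ and $r_{j+1}$, the first rule doubles $x$, the second increments it, and the third rule does not apply. The program meets the table generated by the three shapes $\bar r_j\,r_{j+1}\Rightarrow r_{j+1}r_{j+1}\,\bar r_j$. This table is sound by Lemmas 4 and 9.

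No rule terminates, so none can be inductive. For any labeling by numbers, some $j$ gives $r_j$ a label at most that of $r_{j+1}$. In a valley permitted by $D$ for this peak, one leg ends in $2^{i+1}x$ or $2^i(2x+1)$, and the other in $2^{i'}(x+1)$ or $x+2$. These are never the same function of $x$, so the program is not rule-decreasing.

Any split into nonempty programs $\mathcal P,\mathcal Q$ has some $r_j\in\mathcal Q$ with $r_{j+1}\in\mathcal P$. The same computation then shows that Haemmerlé's modularity theorem does not apply.

## 5 Modularity of CHR confluence

In a labeled program, call the set of rules with a given label a *module*. Call a peak *mixed* if its two labels differ.

**Definition 19 (Modular table).** A table $T$ is *modular* if a labeled program is confluent whenever all its modules are confluent and all its mixed critical peaks are $T$-closed.

For two modules, Haemmerlé's condition is optimal up to exchanging their roles.

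**Theorem 20.** *A table over $\{p,q\}$ is modular if and only if one of the following holds:*

- *all its shapes $\bar pq\Rightarrow u\bar v$ have $u\in\{q\}^*$ and $v\in\{p\}^?$;*
- *all its shapes $\bar pq\Rightarrow u\bar v$ have $u\in\{q\}^?$ and $v\in\{p\}^*$.*

*Proof.* Sufficiency is Haemmerlé's theorem. It follows from Lemmas 4 and 9. For necessity, suppose both conditions fail.

If some shape $\bar pq\Rightarrow u\bar v$ has $q$ in $v$, then $T$ contains $\bar pq\Rightarrow\bar q$, and Example 2 is a counterexample. If some shape has $p$ in $u$, take its mirror and exchange $p$ and $q$ to reach the same case.

Otherwise, $T$ contains both $\bar pq\Rightarrow qq$ and $\bar pq\Rightarrow\bar p\bar p$. We use the classical example of local commutation without commutation:
$$\mathsf L\leftarrow_px\to_qy,\qquad x\leftarrow_py\to_q\mathsf R.$$
Each module has at most one rule per atom, so it is confluent. The two mixed peaks close by the two shapes. The union is not confluent. ∎

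For any number of modules, modularity reduces to termination. Define a table $T^{(2)}$ over $\Sigma\times\{1,2\}$ as follows.

- For a peak with labels $(a,i)$ and $(b,j)$, where $a\ne b$, it has all shapes that belong to $T$ once the indices are erased.
- For a peak with labels $(a,i)$ and $(a,j)$, it has all shapes over $\{(a,1),(a,2)\}$ that are decreasing for $(a,1)\prec(a,2)$.

**Theorem 21.** *A table $T$ is modular if and only if $T^{(2)}$ terminates. Every non-modular table has an elementary counterexample.*

*Proof.* Suppose $T^{(2)}$ terminates. Consider a program with confluent modules and $T$-closed mixed critical peaks. By Lemma 9, all its mixed local peaks are $T$-closed. There are countably many states, so Theorem 3(2) splits each $\to_a$ into a decreasing pair $\to_{(a,1)},\to_{(a,2)}$. The resulting family meets $T^{(2)}$, and its union is confluent by Theorem 11.

Conversely, if $T^{(2)}$ does not terminate, Theorem 11 gives a non-confluent elementary program that meets it. Erase the indices. Each module is confluent by Theorem 3(1), and all mixed critical peaks are $T$-closed. ∎

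## 6 Maximal tables and undecidability

When the labels are fixed, the search for better tables has a finite answer.

**Theorem 22.** *Fix $\Sigma$ and $I$.*

1. *There are finite tables $O_1,\dots,O_n$ such that a table is $I$-sound if and only if it includes none of them. Hence $I$-soundness of a table over this $\Sigma$, given by finitely many generators, is decidable in polynomial time.*
2. *There are finitely many maximal $I$-sound tables, and every $I$-sound table is included in one of them. Each is defined by finitely many forbidden subshapes.*

*The same holds with "modular" in place of "$I$-sound".*

*Proof.* Call a table *bad* if it is not $I$-sound, or respectively not modular. Any table that includes a bad table is bad. A counterexample has finitely many critical peaks, so every bad table includes a finite bad table.

By Theorem 5(1), shapes form a wqo under the subshape relation. By the same theorem, finite lists of shapes form a wqo. If a list of the shapes of one finite table embeds in a list of those of another, the first table is included in the second. Thus there are finitely many minimal finite bad tables $O_1,\dots,O_n$. Testing whether a finitely generated table includes $O_j$ takes a fixed number of subword tests per generator. This proves (1).

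For (2), let $T$ not be bad, and choose $\sigma_j\in O_j\setminus T$ for each $j$. Let $T'$ consist of all shapes that have neither a $\sigma_j$ nor the mirror of a $\sigma_j$ as a subshape. Then $T'$ is a table that includes $T$ and includes no $O_j$. Only finitely many tables $T'$ arise in this way. ∎

This finite answer cannot be obtained effectively.

**Theorem 23.** *Given a finite set of labels and a finite table over it, deciding whether the table is sound is $\Pi^0_1$-complete. So is deciding whether it is modular. Both remain hard for tables in which every valley has at most two steps in total.*

For soundness, the restriction is sharp: a table with at most one step on each side of every valley is sound, by strong confluence. Our hard tables are generated by valleys that have two steps on one side and none on the other.

The difficulty is that we do not control all the shapes. Squares let letters pass each other, and subshapes let them disappear. We use squares to carry messages through a queue, and we exclude losses because a cycle cannot recover lost length. This second idea comes from lossy channel systems and lossy counter machines (Abdulla and Jonsson 1996; Mayr 2003).

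A *Wang tile* is a quadruple $(w,n,e,s)$ of west, north, east and south colors. A finite set $\tau$ of tiles *tiles a torus* if the plane has a doubly periodic tiling by $\tau$ in which adjacent colors match. We use the following result.

**Theorem 24 (Gurevich and Koryakov 1972; see also Jeandel 2010).** *It is $\Sigma^0_1$-complete to decide whether a finite set of Wang tiles tiles a torus.*

Given $\tau$ with color set $K$, define a queue automaton with control states $H=\{\circ\}\cup K^2$ and symbols $\Gamma=K\cup\{\#\}$. A transition $(q,\gamma)\mapsto(q',\gamma')$ removes $\gamma$ from the front of the queue, appends $\gamma'$ at the back, and changes the state from $q$ to $q'$. For each tile $(w,n,e,s)\in\tau$ and each $c\in K$, the transitions are
$$(\circ,n)\mapsto((w,e),s),\qquad((c,w),n)\mapsto((c,e),s),\qquad((c,c),\#)\mapsto(\circ,\#).$$
We say that a transition of the first or second kind *lays* its tile.

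**Lemma 25.** *The automaton has a cycle of configurations if and only if $\tau$ tiles a torus.*

*Proof.* Given a tiled torus, start in state $\circ$ with the north colors of one row, followed by $\#$. Laying that row and reading $\#$ leads to the corresponding configuration for the next row. Repeating this gives a cycle.

Conversely, unroll a cycle into a periodic run indexed by $\mathbb Z$. The queue has a constant length $N\ge1$, and the symbol written at time $t$ is read at time $t+N$.

Suppose $\#$ is never read. Then $\circ$ never occurs, and each time $t$ lays a tile. Its east color matches the tile laid at time $t+1$, and its south color matches the tile laid at time $t+N$. Put the tile of time $i+Nj$ in column $i$ and row $j$, numbering rows downwards. This is a doubly periodic tiling.

Otherwise, say $\#$ is read at time $0$, and next at time $\ell+1$. We have $\ell\ge1$, because $\circ$ cannot read $\#$. The symbol $\#$ is written exactly when it is read, so the times at which it is read are invariant under a shift by $N$. For each $j$, times $jN+1,\dots,jN+\ell$ therefore lay a row of tiles, starting in $\circ$ and ending in a state $(c,c)$. Such a row closes up horizontally. Its south colors are the north colors of the next row, and the rows repeat periodically. ∎

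We now define the table. Let $A=H\uplus\Gamma$ and $B=\{h\}\uplus\{\gamma^\circ\mid\gamma\in\Gamma\}$ be disjoint sets of labels. Let $T_\tau$ be the table over $A\cup B$ generated by
$$\begin{aligned}
&\textit{read:}&\bar q\,\gamma^\circ&\Rightarrow\overline{q'}\ \overline{\gamma'}&&\text{for each transition }(q,\gamma)\mapsto(q',\gamma'),\\
&\textit{return:}&\bar\gamma\,h&\Rightarrow\gamma^\circ h&&\text{for each }\gamma\in\Gamma.
\end{aligned}$$
On a word over $\bar A\cup B$, the only possible steps are reads, returns, squares and their subshapes. They keep the word over $\bar A\cup B$ and never lengthen it.

**Lemma 26.** *The table $T_\tau$ has a cycle of words over $\bar A\cup B$ if and only if the automaton has a cycle.*

*Proof.* A transition $(q,\gamma_1)\mapsto(q',\gamma')$ is simulated by one read, $N-1$ squares and one return:
$$\bar q\,\gamma_1^\circ\cdots\gamma_N^\circ\,h\ \Rightarrow^+\ \overline{q'}\,\gamma_2^\circ\cdots\gamma_N^\circ\,(\gamma')^\circ\,h.$$
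So a cycle of the automaton gives a cycle of words.

Conversely, take a cycle of words over $\bar A\cup B$. All its steps preserve length, so each is a full read, a full return or a square. Call the letters of $\bar H\cup\{h\}$ *heads*, and all other letters *messages*.

Reads and returns leave the positions of heads unchanged. A square can move a letter of $\bar H$ only to the right, and an $h$ only to the left. Since the word returns to itself, no square of the cycle involves a head. The heads thus occupy fixed positions and divide the word into blocks of messages.

Squares alone cannot form a cycle, so some block undergoes a read or a return. A read increases the number of barred messages in that block, a return decreases it, and a square preserves it. Hence the block undergoes both. Together with its neighbors, it therefore forms a factor $\bar q\,\mu\,h$.

Associate with this factor the configuration whose state is $q$ and whose queue lists the unbarred messages of $\mu$ from left to right, followed by its barred messages from right to left. Squares and returns in the block leave this configuration unchanged. A read in the block performs one transition of the automaton. Steps in other blocks do not change the factor. The automaton therefore has a cycle. ∎

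*Proof of Theorem 23.* By Theorem 11, unsoundness is witnessed by a cycle of $T$. By Theorem 21 and Lemma 13, non-modularity is witnessed by a cycle of $T^{(2)}$. Such cycles can be enumerated, so both problems are in $\Pi^0_1$.

Suppose $\tau$ tiles a torus. By Lemmas 25 and 26, $T_\tau$ has a cycle over $\bar A\cup B$. Lemma 14 gives a non-confluent elementary program that meets $T_\tau$ and has at most one rule per atom and label. Its modules are confluent. So $T_\tau$ is neither sound nor modular.

Suppose $\tau$ does not tile a torus. Then $T_\tau$ has no cycle over $\bar A\cup B$. Since its steps do not lengthen words, it terminates on words over $\bar A\cup B$.

Consider a program with confluent modules and $T_\tau$-closed mixed critical peaks. Peaks between two labels of $A$ close by subshapes of squares, so $\to_A$ is confluent by Lemmas 4 and 9. The same holds for $\to_B$.

A peak $S_1\twoheadleftarrow_AS\twoheadrightarrow_BS_2$ has its word over $\bar A\cup B$. By Lemma 9, we can repeatedly close its local peaks using $T_\tau$. This process terminates in a valley $S_1\twoheadrightarrow_B\cdot\twoheadleftarrow_AS_2$. So $\to_A$ and $\to_B$ commute, and their union is confluent. Hence $T_\tau$ is modular.

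It is also sound. In a program that meets $T_\tau$, peaks within a module close by subshapes of squares, so every module is confluent.

Thus $T_\tau$ is sound, and likewise modular, exactly when $\tau$ does not tile a torus. Theorem 24 gives the hardness. ∎

**Corollary 27.** *For every uniformly recursively enumerable family of sound tables, over varying label sets, some finite sound table is included in no member of the family. The same holds for modular tables. In particular, the maximal sound tables and the maximal modular tables of Theorem 22 cannot be computed from $\Sigma$.*

*Proof.* A table included in a sound table is sound. If the family covered every finite sound table, we could therefore enumerate the finite sound tables, contradicting Theorem 23. The argument for modular tables is identical. If the maximal tables were computable from $\Sigma$, they would form such a covering family. ∎

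## 7 Conclusion

We have characterized the tables that guarantee confluence of CHR programs, both with a terminating part and with confluent modules. In each case, an incorrect table already fails on a finite propositional program.

Haemmerlé's two results sit at the boundary of this class. Rule-decreasingness becomes maximal after one relaxation, and the modularity theorem is optimal for two modules. No sound table handles his duplicate-removal example. Other sound tables do prove new programs confluent, but no effective family covers them all.

Our undecidability proof needs unboundedly many labels, and Theorem 22 shows that this is unavoidable. Explicit lists of the maximal sound tables for two or three labels remain to be found, as does the corresponding theory for criteria that require several valleys for one peak.
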